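# A Short Proof of Semi-Local Convergence for a Three-Step Newton-Type Method under Lipschitz Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract:** Argyros, Argyros, Shakhno and Yarmola proved a semi-local convergence theorem for the three-step method of Cordero, Hueso, Martínez and Torregrosa. It assumes center and restricted Lipschitz conditions on the first derivative, a condition on a scalar majorizing sequence, and that a suitable ball lies in the domain. We give a short, self-contained proof of the full theorem, with the same sequence, ball and error bound. One monotone quantity replaces three families of recurrent polynomials, and one remainder inequality gives both residual estimates. The proof also weakens the explicit convergence criterion.

## 1. Introduction

Let $X$ and $Y$ be Banach spaces, let $\Omega\subset X$ be open and convex, and let $G:\Omega\to Y$ be Fréchet differentiable. We seek a solution $x_*$ of

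$$G(x)=0. \tag{1}$$

Among the multi-step variants of Newton's method is the iteration

$$
\begin{aligned}
y_k&=x_k-G'(x_k)^{-1}G(x_k),\\
z_k&=x_k-2T_k^{-1}G(x_k),\qquad T_k=G'(x_k)+G'(y_k),\\
x_{k+1}&=z_k-G'(y_k)^{-1}G(z_k),\qquad k=0,1,\dots
\end{aligned}\tag{2}
$$

It is due to Cordero et al. [1], who showed that it has order five for sufficiently smooth systems. Fifth-order iterations of this kind have been analyzed by recurrence relations, under conditions on the second derivative [2] and under weaker ones [3,4].

The closest work is that of Argyros, Argyros, Shakhno and Yarmola [5]. Under Lipschitz conditions on $G'$, their Theorem 1 majorizes Method (2) by an explicit scalar sequence, provided that the sequence satisfies either a boundedness condition or an explicit criterion, and that the resulting ball lies in $\Omega$. Theirs is the only proof of this theorem known to us. We reprove it under both alternatives, using none of the lemmas of [5], with two simplifications.

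- The longest part of [5], formulas (6)–(29) there, handles the explicit criterion by three families of recurrent polynomials and their limit functions. We show instead that one scalar quantity never increases.
- In the operator part, we write a linear equation for each step along $x_0,y_0,z_0,x_1,\dots$ and prove one statement by induction. This removes the resolvent factorization, one of the two inverse estimates, one of the two integral estimates, and the separate checks that each iterate stays in the ball.

The tools are classical. Majorization goes back to Kantorovich [6,7], and our monotone quantity imitates the nested balls, of radius twice the Newton step, in the classical analysis of Newton's method. The normalization $G'(x_0)=I$ is the usual use of affine invariance; see, for example, [8]. The scalar sequence, and the second and third identities in (12) below in integral form, come from [5].

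Section 2 treats the scalar sequence, and Section 3 proves convergence and uniqueness. Section 4 contains an example, and Section 5 concludes.

## 2. Majorizing Sequence

Fix $L_0,L,\eta>0$. Starting from $\delta_0=0$ and $\mu_0=\eta$, put $q_k=\frac{L_0}{2}(\delta_k+\mu_k)$ and

$$
\begin{aligned}
\sigma_k-\mu_k&=\frac{L(1+L_0\delta_k)}{2(1-L_0\delta_k)(1-q_k)}\,(\mu_k-\delta_k)^2,\\
\delta_{k+1}-\sigma_k&=\frac{L}{2(1-L_0\mu_k)}\,(\sigma_k-\delta_k)^2,\\
\mu_{k+1}-\delta_{k+1}&=\frac{L}{2(1-L_0\delta_{k+1})}\,(\sigma_k+\delta_{k+1}-2\mu_k)(\delta_{k+1}-\sigma_k).
\end{aligned}\tag{3}
$$

This is Sequence (3) of [5].

**Lemma 1.** *Suppose that Sequence (3) is defined and*

$$\delta_k\le\mu_k<1/L_0\quad\text{for all }k\ge0. \tag{4}$$

*Then $\delta_0<\mu_0<\sigma_0<\delta_1<\mu_1<\cdots$, and these numbers tend to a limit $\delta_*\le1/L_0$.*

**Proof.** By (4), all denominators in (3) are positive. So if $0\le\delta_k<\mu_k$, as is the case for $k=0$, the three increments in (3) are positive in turn. The sequence is therefore strictly increasing, and (4) bounds it by $1/L_0$. $\square$

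We next give two explicit conditions that imply (4). The first is

$$h:=2L_0\eta<1,\qquad 2L\eta(1+h)\le(1-h)^2. \tag{5}$$

The second is

$$\alpha_1\le1-4L_0\eta,\qquad\text{where }\alpha_1\in(0,1)\text{ solves }4L_0\alpha_1^2=3L(1-\alpha_1). \tag{6}$$

The explicit criterion of [5, Lemma 2] requires, among other inequalities, that $\alpha\le1-4L_0\eta$. There $\alpha\in(0,1)$ is the maximum of $\alpha_1$ and two other numbers. Hence that criterion implies (6).

**Lemma 2.** *Condition (6) implies (5). Condition (5) implies that Sequence (3) is defined, that (4) holds, and that $\delta_*\le2\eta$.*

**Proof.** Under (6), we have $h<1/2$ and $4L_0\alpha_1^2=3L(1-\alpha_1)\ge12LL_0\eta$. Thus

$$2L\eta(1+h)\le3L\eta\le\alpha_1^2\le(1-h)^2,$$

which gives (5).

Now assume (5). Each of the three fractions in (3) is positive and at most

$$\frac{L(1+h)}{2(1-h)^2}\le\frac1{4\eta},$$

provided that the terms of the sequence occurring in that fraction lie in $[0,2\eta]$. Write $e_k=\mu_k-\delta_k$. We show by induction that

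$$\delta_k\ge0,\qquad e_k>0,\qquad \delta_k+2e_k\le2\eta. \tag{7}$$

This is clear for $k=0$. If it holds for $k$, then $e_k\le\eta$ and $\delta_k,\mu_k\in[0,2\eta]$, so

$$0<\sigma_k-\mu_k\le\frac{e_k^2}{4\eta}\le\frac{e_k}4,\qquad 0<\delta_{k+1}-\sigma_k\le\frac{(5e_k/4)^2}{4\eta}\le\frac{e_k}2.$$

Hence $\delta_{k+1}\le\delta_k+\frac74e_k<2\eta$, and the last line of (3) gives

$$0<e_{k+1}\le\frac1{4\eta}\Big(2\cdot\frac{e_k}4+\frac{e_k}2\Big)\frac{e_k}2\le\frac{e_k}8.$$

Therefore $\delta_{k+1}+2e_{k+1}\le\delta_k+2e_k$, which proves (7). In particular, $\delta_k<\mu_k<2\eta<1/L_0$ for all $k$. $\square$

## 3. Semi-Local Convergence

We write $U(x,r)$ and $U[x,r]$ for the open and closed balls with center $x$ and radius $r$. The assumptions concern a point $x_0\in\Omega$ and constants $L_0,L,\eta>0$.

**Hypothesis 1.** *The operator $G'(x_0)$ has a bounded inverse, and $\|G'(x_0)^{-1}G(x_0)\|\le\eta$.*

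**Hypothesis 2.** *For every $w\in\Omega$, $\ \|G'(x_0)^{-1}(G'(w)-G'(x_0))\|\le L_0\|w-x_0\|$.*

**Hypothesis 3.** *For all $v,w\in\Omega_1:=\Omega\cap U(x_0,1/L_0)$, $\ \|G'(x_0)^{-1}(G'(w)-G'(v))\|\le L\|w-v\|$.*

**Hypothesis 4.** *At least one of (4), (5) and (6) holds.*

**Hypothesis 5.** *The ball $U[x_0,\delta_*]$ lies in $\Omega$.*

These cover all cases of [5, Theorem 1]. That theorem assumes either (4) or the explicit criterion, which implies (6). With the explicit criterion, it allows Hypothesis 5 to be stated with the radius $\delta_{**}=2\eta/(1-\alpha)$. This version implies ours, since $\delta_*\le2\eta<\delta_{**}$ by Lemma 2.

**Theorem 1.** *Under Hypotheses 1–5, all iterates $x_k,y_k,z_k$ of Method (2) are well defined and lie in $U(x_0,\delta_*)$. The sequence $\{x_k\}$ converges to a solution $x_*\in U[x_0,\delta_*]$ of (1), and*

$$\|x_k-x_*\|\le\delta_*-\delta_k\qquad(k\ge0). \tag{8}$$

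**Proof.** By Lemma 2, condition (4) holds in every case, so Lemma 1 applies. Replacing $G$ by $G'(x_0)^{-1}G$ changes neither the iterates, the zeros nor the hypotheses. We may therefore assume $G'(x_0)=I$.

The ball $B=U(x_0,\delta_*)$ lies in $\Omega_1$, and we need two estimates for points $p,v,w\in B$. First, by Hypothesis 2, the distance from $\frac12(G'(v)+G'(w))$ to $I$ is at most $\frac{L_0}2(\|v-x_0\|+\|w-x_0\|)<1$. By the Neumann series, this operator is invertible and

$$\Big\|\Big(\frac{G'(v)+G'(w)}2\Big)^{-1}\Big\|\le\frac1{1-\frac{L_0}2(\|v-x_0\|+\|w-x_0\|)}. \tag{9}$$

The case $v=w$ bounds $G'(v)^{-1}$. Second, put

$$R_p(v,w):=G(w)-G(v)-G'(p)(w-v)=\int_0^1\big[G'((1-\theta)v+\theta w)-G'(p)\big](w-v)\,d\theta.$$

By Hypothesis 3, the bracket has norm at most $L\big((1-\theta)\|v-p\|+\theta\|w-p\|\big)$. Hence

$$\|R_p(v,w)\|\le\frac L2\big(\|v-p\|+\|w-p\|\big)\|w-v\|. \tag{10}$$

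List the points $x_0,y_0,z_0,x_1,\dots$ as $w_0,w_1,w_2,w_3,\dots$, and the numbers $\delta_0,\mu_0,\sigma_0,\delta_1,\dots$ as $t_0,t_1,t_2,t_3,\dots$. We prove by induction on $n$ that $w_0,\dots,w_n$ exist and

$$\|w_j-w_i\|\le t_j-t_i\qquad(0\le i\le j\le n). \tag{11}$$

For $n=1$, this is Hypothesis 1. Suppose that it holds for some $n\ge1$. Taking $i=0$ shows that $w_0,\dots,w_n\in B$, so $w_{n+1}$ exists by (9). By the triangle inequality, it suffices to prove $\|w_{n+1}-w_n\|\le t_{n+1}-t_n$.

According as $w_{n+1}$ is $z_k$, $x_{k+1}$ or $y_{k+1}$, the new step satisfies

$$
\begin{aligned}
T_k(z_k-y_k)&=\big(G'(x_k)-G'(y_k)\big)(y_k-x_k),\\
G'(y_k)(z_k-x_{k+1})&=\tfrac12\big(R_{x_k}(x_k,z_k)+R_{y_k}(x_k,z_k)\big),\\
G'(x_{k+1})(x_{k+1}-y_{k+1})&=R_{y_k}(z_k,x_{k+1}).
\end{aligned}\tag{12}
$$

For the first line, subtract $T_k(y_k-x_k)$ from both sides of $T_k(z_k-x_k)=2G'(x_k)(y_k-x_k)$. By (2), both sides of the second line equal $G(z_k)$, and both sides of the third equal $G(x_{k+1})$.

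In each case, the operator on the left and the whole right-hand side involve only points covered by (11). In the second line, (10) bounds each remainder by $\frac L2(\sigma_k-\delta_k)^2$, because $\|x_k-p\|+\|z_k-p\|\le\sigma_k-\delta_k$ for both $p=x_k$ and $p=y_k$. Thus (9), (10) and Hypothesis 3 give, in the respective cases,

$$
\begin{aligned}
\|z_k-y_k\|&\le\frac{L(\mu_k-\delta_k)^2}{2(1-q_k)}\le\sigma_k-\mu_k,\\
\|x_{k+1}-z_k\|&\le\frac{L(\sigma_k-\delta_k)^2}{2(1-L_0\mu_k)}=\delta_{k+1}-\sigma_k,\\
\|y_{k+1}-x_{k+1}\|&\le\frac{L(\sigma_k+\delta_{k+1}-2\mu_k)(\delta_{k+1}-\sigma_k)}{2(1-L_0\delta_{k+1})}=\mu_{k+1}-\delta_{k+1}.
\end{aligned}
$$

This proves (11) for every $n$.

In particular, $\|x_j-x_k\|\le\delta_j-\delta_k$ for $j\ge k$. So $\{x_k\}$ is a Cauchy sequence with a limit $x_*\in U[x_0,\delta_*]\subset\Omega$, and letting $j\to\infty$ gives (8). Finally, $\|G'(x_k)\|\le2$ by Hypothesis 2, so

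$$\|G(x_k)\|=\|G'(x_k)(y_k-x_k)\|\le2(\mu_k-\delta_k)\to0.$$

By continuity, $G(x_*)=0$. $\square$

**Remark.** The proof in [5] uses $L_0\delta_*<1$, although Lemma 1 gives only $L_0\delta_*\le1$. The argument above allows equality, since derivatives are inverted only at points of the open ball.

For completeness, we add the uniqueness statement [5, Theorem 2] with its standard proof.

**Theorem 2.** *Let Hypotheses 1 and 2 hold, and let $x_*\in\Omega\cap U[x_0,\delta_*]$ solve (1). If $r\ge\delta_*$ and $L_0(r+\delta_*)<2$, then (1) has no other solution in $\Omega\cap U[x_0,r]$.*

**Proof.** Normalize $G'(x_0)=I$, and let $\lambda$ be a solution in this set. At the point $(1-\theta)x_*+\theta\lambda$, where $0\le\theta\le1$, the derivative of $v\mapsto G(v)-v$ has norm at most $L_0((1-\theta)\delta_*+\theta r)$. The mean value inequality gives

$$\|\lambda-x_*\|\le\tfrac{L_0}2(r+\delta_*)\|\lambda-x_*\|,$$

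so $\lambda=x_*$. $\square$

## 4. Numerical Example

Take $X=Y=\Omega=\mathbb R$, $G(x)=x^2-\frac23$ and $x_0=1$. The smallest admissible constants are $\eta=\frac16$ and $L_0=L=1$. Then $h=\frac13$ and

$$2L\eta(1+h)=\tfrac49=(1-h)^2.$$

So (5) holds, and Theorem 1 applies with $\delta_*\le\frac13$. On the other hand,

$$\alpha_1=\frac{\sqrt{57}-3}{8}>\frac13=1-4L_0\eta,$$

so (6) fails, and with it the explicit criterion of [5]. Condition (5) is therefore strictly weaker than that criterion.

Table 1 shows the first iteration in exact arithmetic. It gives $x_1\approx0.81653$, while $x_*=\sqrt{2/3}\approx0.81650$.

**Table 1.** Steps and their majorants.

| $n$ | $w_n$ | $\lvert w_n-w_{n-1}\rvert$ | $t_n-t_{n-1}$ |
|---|---|---|---|
| 1 | $y_0=5/6$ | $1/6$ | $1/6$ |
| 2 | $z_0=9/11$ | $1/66$ | $1/66$ |
| 3 | $x_1=494/605$ | $1/605$ | $12/605$ |

## 5. Conclusions

Under Hypotheses 1–5, the convergence of Method (2) follows from the identities (12), one inverse bound and one remainder bound. The explicit criterion needs only the monotonicity of $\delta_k+2(\mu_k-\delta_k)$. This recovers Theorem 1 of [5] in full. It also shows that the weaker criterion (5) suffices, and that under (5) the radius $\delta_*$ is at most $2\eta$. As in [5], the theorem gives convergence and an error bound; it does not assert order five under these hypotheses.
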